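# STRONG UNIVERSAL CONSISTENCY OF KERNEL REGRESSION ESTIMATES WITH LOCALLY CHOSEN CONVEX SHAPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nadaraya-Watson estimates whose kernel and bandwidth are chosen separately at each point by an arbitrary data-dependent rule. The bandwidths lie in $[a_n,b_n]$, where $b_n\to0$ and $na_n^d\to\infty$. The kernels take values in $[0,1]$, are uniformly positive near the origin, are uniformly $o(\|u\|^{-d})$ at infinity, and have their level sets in a dilation invariant class of convex bodies. If this class has bounded eccentricity and finite Vapnik-Chervonenkis dimension, then the $L_p$ error, with the supremum over all choices inside the integral, tends to zero almost surely whenever $E|Y|^p<\infty$, $p>1$. For indicator kernels, $d\ge2$ and unbounded $b_n/a_n$, both conditions on the class are necessary. If only designs with a density are admitted, the second condition drops out. The main tool is a distribution-free maximal inequality for empirical averages over convex sets.

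*Key words and phrases:* Nonparametric regression, strong universal consistency, local bandwidth matrix, convex window, maximal inequality, covering, Vapnik-Chervonenkis dimension.

## 1. Introduction

Consider independent identically distributed (i.i.d.) pairs $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ with values in $\mathbb R^d\times\mathbb R$. Write $\mu$ for the law of $X$ and $m(x):=E(Y\mid X=x)$. Estimates $m_n$ built from $(X_1,Y_1),\dots,(X_n,Y_n)$ are *strongly universally consistent* if $EY^2<\infty$ alone implies

$$\int|m_n(x)-m(x)|^2\mu(dx)\to0\quad\text{almost surely (a.s.).}\tag{1.1}$$

Weak universal consistency refers to convergence of the expectations. Fix $\delta\in[0,1]$. For $K:\mathbb R^d\to[0,1]$ and $h>0$ put $K_h:=K(\cdot/h)$ and

$$m_n(x;K):=\frac{\sum_{i=1}^nY_iK(X_i-x)}{\max\{\delta,\sum_{i=1}^nK(X_i-x)\}}\qquad(0/0:=0).\tag{1.2}$$

For $\delta=0$, $m_n(x;K_h)$ is the estimate of Nadaraya (1964) and Watson (1964).

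Nearest neighbor estimates were the first to be proved weakly universally consistent (Stone (1977)); for their strong consistency see Devroye *et al.* (1994). For compactly supported kernels the weak property is due to Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Devroye and Krzyżak (1989) proved (1.1) for bounded $Y$. For square integrable $Y$, Györfi *et al.* (2002, Chapter 23) treat the naive kernel with piecewise constant bandwidth sequences. Walk (2005) proved (1.1) for $m_n(\cdot\,;K_{h_n})$ with $\delta>0$, a smooth radial kernel, and

$$h_n\downarrow0,\qquad nh_n^d\to\infty,\qquad h_n-h_{n+1}=O(h_n/n).$$

He left the naive and Epanechnikov kernels open. Hansmann *et al.* (2019) extended the known results on kernel and partitioning estimates by means of Etemadi's proof of the strong law.

The results on data-dependent smoothing closest to ours restrict the distribution. Kohler *et al.* (2003) allow an arbitrary $\mu$ and a random global bandwidth, for bounded $Y$. Einmahl and Mason (2005) allow random local bandwidths and obtain uniform convergence on compact sets. They assume a continuous positive density of $X$ and bounded conditional moments of some order greater than two. Bettinger *et al.* (2025) use Vapnik-Chervonenkis (VC) classes and shape regularity to derive pointwise and uniform rates for Lipschitz regression functions.

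Here we ask how freely the bandwidth, the profile and the *shape* of the kernel may depend on $x$ and on the data when only a moment of $Y$ is assumed. Theorem 2.1 gives

$$\int\sup_{K\in\mathcal K}\ \sup_{a_n\le h\le b_n}|m_n(x;K_h)-m(x)|^p\,\mu(dx)\to0\quad\text{a.s.}\tag{1.3}$$

if $E|Y|^p<\infty$, $p>1$, $b_n\to0$ and $na_n^d\to\infty$. The family $\mathcal K$ consists of all kernels, between fixed lower and upper envelopes, whose level sets belong to a given dilation invariant VC class of convex bodies of bounded eccentricity. This covers locally selected bandwidth matrices of bounded condition number. The case of one radial kernel and $a_n=b_n$ contains Walk's theorem and the two kernels he left open.

Theorem 2.2 gives the exact limit of this freedom for indicator kernels, when $d\ge2$ and $b_n/a_n$ is unbounded. A class of convex shapes has the consistency property if and only if it has bounded eccentricity and finite VC dimension. For designs with a density, bounded eccentricity alone is necessary and sufficient.

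As in Györfi (1991) and Walk (2005), we split off a bounded part of $Y$ and need an a.s. bound for the contribution of the remainder. Windows of different shapes are not nested, so the distances from $x$ no longer determine which observations are averaged. We work instead from the observations with large responses. The set of points at which some local average is large is covered by sectors with vertices at these observations (Lemma 3.2). This combines the cones of Stone (1977) with a greedy selection of Besicovitch type; compare Morse (1947). The $\mu$-measure of a union of sectors is then bounded in terms of the number of sample points in it, without a logarithmic factor (Lemma 3.3). The outcome is the maximal inequality of Theorem 2.3, which takes the place of Walk's Tauberian argument.

Section 2 states the three theorems. The lemmas and proofs are in Section 3.

## 2. Results

We write $S_{x,r}$ for the closed Euclidean ball with center $x$ and radius $r$, $I_A$ for the indicator of $A$, and $N_n(A):=\sum_{i=1}^nI_A(X_i)$.

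DEFINITION 2.1. A *window* is a compact convex set $C\subset\mathbb R^d$ with $0$ in its interior. Let $r(C)$ be the largest $r$ with $S_{0,r}\subset C$, and $R(C)$ the smallest $R$ with $C\subset S_{0,R}$. The *eccentricity* of $C$ is $R(C)/r(C)$. A *shape class* is a nonempty family $\mathcal C$ of windows such that $hC\in\mathcal C$ for all $C\in\mathcal C$ and $h>0$.

For $\kappa\ge1$, let $\mathcal C_\kappa$ be the shape class of all windows of eccentricity at most $\kappa$. A finite set $F$ is *shattered* by $\mathcal C$ if each of its subsets equals $F\cap C$ for some $C\in\mathcal C$. The *VC dimension* of $\mathcal C$ is the supremum of the sizes of shattered sets.

DEFINITION 2.2. Fix $\alpha\in(0,1]$, $r_0>0$ and a nonincreasing $G:\mathbb R_+\to[0,1]$ with $s^dG(s)\to0$ as $s\to\infty$. For a shape class $\mathcal C$, let $\mathcal K(\mathcal C)$ be the set of all functions $K$ on $\mathbb R^d$ with

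$$\alpha I_{S_{0,r_0}}\le K\le G(\|\cdot\|),\qquad\{K\ge t\}\in\mathcal C\quad\text{for }0<t<\sup K.$$

Throughout, the deterministic sequences $(a_n)$ and $(b_n)$ satisfy

$$0<a_n\le b_n,\qquad b_n\to0,\qquad na_n^d\to\infty.\tag{2.1}$$

An empty supremum is $0$. A supremum over kernels need not be measurable. Convergence of its integral to zero means that this holds for a majorant which is jointly measurable in $x$ and the data.

THEOREM 2.1. *Let $\mathcal C$ be a shape class of bounded eccentricity. Assume that $\mathcal C$ has finite VC dimension or that $X$ has a Lebesgue density. If (2.1) holds, $1<p<\infty$ and $E|Y|^p<\infty$, then*

$$\int\sup_{K\in\mathcal K(\mathcal C)}\ \sup_{a_n\le h\le b_n}|m_n(x;K_h)-m(x)|^p\,\mu(dx)\to0$$

*a.s. and in the mean.*

Thus, for a VC class of bounded eccentricity, every measurable rule which selects $K\in\mathcal K(\mathcal C)$ and $h\in[a_n,b_n]$ from $x$ and the data gives a strongly universally consistent estimate. Examples of such classes are the centered ellipsoids in $\mathcal C_\kappa$, the polytopes in $\mathcal C_\kappa$ with a bounded number of facets, and the dilates of one window.

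A smooth kernel in the sense of Walk (2005) has the form $H(\|\cdot\|)$ with $H$ continuous and nonincreasing, $0<H(0)\le1$ and $\int H(s)s^{d-1}ds<\infty$. Monotonicity and integrability give $s^dH(s)\to0$. Hence the kernel belongs to $\mathcal K(\mathcal C_1)$ with $G=H$ and suitable $\alpha,r_0$. The same holds for the naive kernel $I_{S_{0,1}}$ and the Epanechnikov kernel $(1-\|u\|^2)_+$.

For indicator kernels there is a converse. Put

$$\Delta_n(\mathcal C):=\int\sup\bigl\{|m_n(x;I_C)-m(x)|^p:\ C\in\mathcal C,\ S_{0,a_n}\subset C\subset S_{0,b_n}\bigr\}\,\mu(dx).$$

THEOREM 2.2. *Let $d\ge2$ and $1<p<\infty$, let (2.1) hold with $\sup_nb_n/a_n=\infty$, and let $\mathcal C$ be a shape class.*

a) *$\Delta_n(\mathcal C)\to0$ a.s. for all $(X,Y)$ with $E|Y|^p<\infty$ if and only if $\mathcal C$ has bounded eccentricity and finite VC dimension.*

b) *$\Delta_n(\mathcal C)\to0$ a.s. for all $(X,Y)$ such that $E|Y|^p<\infty$ and $X$ has a density if and only if $\mathcal C$ has bounded eccentricity.*

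*Both statements also hold with convergence in probability in place of a.s. convergence.*

Unbounded responses are controlled by the maximal function

$$M_n(x):=\sup_{C\in\mathcal C_\kappa}\frac{\sum_{i=1}^n|Y_i|I_{x+C}(X_i)}{N_n(x+C)}.$$

Here the windows may have any size, and no VC condition is imposed.

THEOREM 2.3. *Let $\kappa\ge1$ and $1<p<\infty$. There is $c=c(d,\kappa,p)$ such that for every distribution of $(X,Y)$, every $n\ge2$ and every $s\ge0$, with probability at least $1-2e^{-s}$,*

$$\int\max_{n\le l\le2n}M_l^p\,d\mu\le\frac cn\Bigl(\sum_{i=1}^{2n}|Y_i|^p+s\max_{i\le2n}|Y_i|^p\Bigr).\tag{2.2}$$

*Moreover,*

$$\sup_{n\ge2}E\int M_n^p\,d\mu\le cE|Y|^p,\qquad\limsup_{n\to\infty}\int M_n^p\,d\mu\le cE|Y|^p\quad a.s.\tag{2.3}$$

## 3. Proofs

Lemma 3.1 collects two known inequalities. Lemmas 3.2–3.4 lead to the maximal inequality, Lemmas 3.5 and 3.6 treat bounded responses, and Lemmas 3.7–3.9 give the necessity statements. The letter $c$ denotes constants which may change from line to line.

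One observation settles the measurability questions. Given a window $C$ and a finite set $F$, for small $\varepsilon>0$ the window $(1+\varepsilon)C$ contains the same points of $F$ as $C$ and has none of them on its boundary. Membership is then stable under small displacements of the points. Hence $M_n$ is lower semicontinuous in $x$ and the data, and the same argument applies to the functions $U_{n,j}$ below.

Part a) of the first lemma is due to McDiarmid (1989). Part b) is the chaining bound for VC classes, which goes back to Dudley (1978); see Devroye and Lugosi (2001, Chapters 3 and 4).

LEMMA 3.1. a) *Let $T$ be a measurable function of $n$ independent random elements which changes by at most $b$ when one argument is changed. Then $P(|T-ET|>\varepsilon)\le2\exp(-2\varepsilon^2/(nb^2))$ for all $\varepsilon>0$.*

b) *Let $\varepsilon_1,\dots,\varepsilon_N$ be independent and centered, with $|\varepsilon_i|\le1$. Let $\mathcal J$ be a family of subsets of $\{1,\dots,N\}$ of VC dimension at most $v$, where $v\ge1$. Then, with an absolute constant $c$,*

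$$E\max_{J\in\mathcal J}\Bigl|\sum_{i\in J}\varepsilon_i\Bigr|\le c\sqrt{vN}.$$

Fix $\kappa\ge1$. Cover $\mathbb R^d$ by closed cones $\Gamma_1,\dots,\Gamma_\gamma\ne\{0\}$ with vertex $0$, such that any two unit vectors in the same cone have distance at most $1/(2\kappa)$. Here $\gamma$ depends only on $d$ and $\kappa$. A *sector* with vertex $z$ and direction $l$ is a set $z+(\Gamma_l\cap S_{0,\rho})$ with rational radius $\rho>0$.

LEMMA 3.2. *Let $\nu$ be a finite Borel measure, $z_1,\dots,z_q\in\mathbb R^d$, $w_1,\dots,w_q>0$ and $\bar r>0$. Let $F$ be the set of all $x$ for which some $C_x\in\mathcal C_\kappa$ with $r(C_x)<\bar r$ satisfies*

$$\sum_{i=1}^qw_iI_{x+C_x}(z_i)>\nu(x+C_x).\tag{3.1}$$

*Then $F$ is contained in a finite union $T$ of sectors with vertices among the $z_i$ such that*

$$\nu(T)\le\gamma(8\kappa+1)\sum_{i=1}^qw_i.$$

PROOF. Fix $C_x$ for each $x\in F$. We add sectors in steps until $F$ is covered. At step $k$ choose an uncovered $x_k\in F$ for which $r_k:=r(C_{x_k})$ is at least half the supremum of $r(C_x)$ over the uncovered $x\in F$. Put $B_k:=x_k+C_{x_k}$.

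For every $i$ with $z_i\in B_k$ choose $l$ with $x_k-z_i\in\Gamma_l$, and put $s:=\|x_k-z_i\|\le\kappa r_k$. Add a sector with vertex $z_i$, direction $l$ and radius $\rho\in[s+r_k/4,\,s+r_k/2]$. We say that step $k$ uses the pair $(i,l)$. By (3.1) at least one sector is added, and it contains $x_k$.

Each of these sectors lies in $B_k$. Indeed, write $x_k=z_i+su$ with a unit vector $u\in\Gamma_l$. For every unit vector $v\in\Gamma_l$,

$$\|z_i+\rho v-x_k\|\le s\|v-u\|+r_k/2\le r_k.$$

Thus $z_i+\rho v\in B_k$, and by convexity $B_k$ contains the segment from $z_i$ to this point.

Suppose that $(i,l)$ is used at steps $k_1<\dots<k_t$, and put $s_j:=\|x_{k_j}-z_i\|$. The point $x_{k_{j+1}}$ lies in $z_i+\Gamma_l$ but outside the sector added at step $k_j$. Hence

$$s_{j+1}>s_j+r_{k_j}/4\ge s_j+r_{k_t}/8.$$

It follows that $\kappa r_{k_t}\ge s_t\ge(t-1)r_{k_t}/8$, that is, $t\le8\kappa+1$. So the procedure stops, and each $z_i$ belongs to at most $\gamma(8\kappa+1)$ of the sets $B_k$. The union $T$ of the added sectors satisfies

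$$\nu(T)\le\sum_k\nu(B_k)\le\sum_iw_i\sum_kI_{B_k}(z_i)\le\gamma(8\kappa+1)\sum_iw_i.\qquad\square$$

The next lemma is related to the logarithm-free bounds for the closure algorithm in learning theory; see Auer and Ortner (2007) and Hanneke (2016). Its proof uses an additional sample, as in Vapnik and Chervonenkis (1971).

LEMMA 3.3. *Let $\mathcal A_1,\mathcal A_2,\dots$ be countable families of Borel sets, each totally ordered by inclusion and containing $\emptyset$. Put $\mathcal T_q:=\{A_1\cup\dots\cup A_q:A_j\in\mathcal A_j\}$ and*

$$\xi:=\tfrac12\sup_{q\ge1}\ \sup_{T\in\mathcal T_q}\bigl(n\mu(T)-6N_n(T)-6q\bigr)_+.$$

*Then $P(\xi>s)\le e^{-s}$ for all $s\ge0$.*

PROOF. For integers $q\ge1$ and $k\ge0$ let

$$\theta=\theta_{q,k}:=\sup\{\mu(T):T\in\mathcal T_q,\ N_n(T)\le k\}.$$

For an integer $l\ge1$, conditioning on $X_1,\dots,X_n$ gives

$$E\theta^l\le P\bigl(\exists\,T\in\mathcal T_q:\ N_n(T)\le k,\ X_{n+1},\dots,X_{n+l}\in T\bigr).\tag{3.2}$$

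Call $\{i\le n+l:X_i\in T\}$ the trace of $T$. For fixed sample points, the trace of $A_1\cup\dots\cup A_q$ is determined by the numbers

$$k_j:=N_{n+l}\bigl(A_j\setminus(A_1\cup\dots\cup A_{j-1})\bigr),\qquad j=1,\dots,q.$$

Indeed, once the trace of the first $j-1$ sets is known, the possible traces of the first $j$ sets are nested, and so are determined by their sizes. Hence at most $\binom{k+l+q}{q}$ traces have size at most $k+l$. Each of them has at most $\binom{k+l}{l}$ subsets of size $l$.

On the event in (3.2), $\{n+1,\dots,n+l\}$ is one of these subsets. By exchangeability,

$$E\theta^l\le\binom{k+l+q}{q}\binom{k+l}{l}\Big/\binom{n+l}{l}\le\binom{k+q}{q}\binom{k+q+l}{l}\frac{l!}{n^l}.$$

Since $\sum_{l\ge0}\binom{a+l}{l}2^{-l}=2^{a+1}$, we obtain $Ee^{n\theta/2}\le2\cdot4^{k+q}$. Put $\lambda:=4e^{-3}<1/5$. Markov's inequality yields

$$P(\xi>s)\le\sum_{q\ge1}\sum_{k\ge0}P\bigl(n\theta_{q,k}>6(k+q)+2s\bigr)\le\frac{2\lambda}{(1-\lambda)^2}e^{-s}\le e^{-s}.\qquad\square$$

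For $n\ge2$ and $\sigma\in\{0,1\}$ put

$$\mathcal I_\sigma:=\{i\le2n:i\equiv\sigma\bmod2\},\qquad Y^*_{n,\sigma}:=\max_{i\in\mathcal I_\sigma}|Y_i|,\qquad M_n^*:=\max_{n\le l\le2n}M_l.$$

LEMMA 3.4. *There are random variables $\xi_{n,0},\xi_{n,1}\ge0$ with*

$$P\bigl(\xi_{n,\sigma}>s\mid(X_i,Y_i),\,i\in\mathcal I_\sigma\bigr)\le e^{-s},\qquad s\ge0,\tag{3.3}$$

*such that, with $c=c(d,\kappa)$ and simultaneously for all $t>0$,*

$$\mu\{M_n^*>t\}\le\frac cn\Bigl(\frac1t\sum_{i=1}^{2n}|Y_i|I_{[2|Y_i|>t]}+\sum_{\sigma=0}^1\xi_{n,\sigma}I_{[2Y^*_{n,\sigma}>t]}\Bigr).\tag{3.4}$$

PROOF. Let $\nu_\sigma$ be the sum of unit masses at the points $X_j$ with $j\le n$, $j\notin\mathcal I_\sigma$. There are at least $n/3$ such points, and they are independent of the pairs indexed by $\mathcal I_\sigma$.

Order the $X_i$, $i\in\mathcal I_\sigma$, by decreasing $|Y_i|$, breaking ties by index. For each of them in turn, list the $\gamma$ nested families of sectors with this vertex, with $\emptyset$ adjoined. Continue the list by copies of $\{\emptyset\}$. Let $\xi_{n,\sigma}$ be the variable of Lemma 3.3 for these families and the sample defining $\nu_\sigma$. Conditional application of that lemma gives (3.3).

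Suppose that $M_n^*(x)>t$. Then for some $l\in[n,2n]$ and some $B=x+C$ with $C\in\mathcal C_\kappa$,

$$\sum_{i\le l}|Y_i|I_B(X_i)>tN_l(B).$$

The terms with $2|Y_i|\le t$ contribute at most $tN_l(B)/2$. Put $w_i:=4|Y_i|/t$. Then, for at least one $\sigma$,

$$\sum_{i\in\mathcal I_\sigma,\ 2|Y_i|>t}w_iI_B(X_i)>N_l(B)\ge\nu_\sigma(B).\tag{3.5}$$

Let $F_\sigma$ be the set of $x$ for which the left side of (3.5) exceeds $\nu_\sigma(B)$ for some such $B$. Let $q$ be the number of indices in that sum, and $w$ the sum of their weights $w_i$. Then $q\le w$. If $2Y^*_{n,\sigma}\le t$, the set $F_\sigma$ is empty.

Otherwise, restrict first to windows with $r(C)<\bar r$. By Lemma 3.2 the corresponding open subset of $F_\sigma$ is covered by a union $T$ of sectors with $\nu_\sigma(T)\le\gamma(8\kappa+1)w$. Their vertices are among the first $q$ points of our ordering, so $T\in\mathcal T_{\gamma q}$. Therefore

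$$\frac n3\,\mu(T)\le6\nu_\sigma(T)+6\gamma q+2\xi_{n,\sigma}\le6\gamma(8\kappa+2)w+2\xi_{n,\sigma}.$$

Let $\bar r\uparrow\infty$ and add the bounds for $\mu(F_0)$ and $\mu(F_1)$. This gives (3.4). $\square$

We turn to bounded responses. Let $Q_j(x)$ be the half-open dyadic cube of side $2^{-j}$ which contains $x$, and let $\rho_j:=\sqrt d\,2^{-j}$ be its diameter. Let $(X_i,\varepsilon_i)$ be i.i.d. with $|\varepsilon_i|\le1$ and $E(\varepsilon_i\mid X_i)=0$. For a shape class $\mathcal C\subset\mathcal C_\kappa$ and integers $J_n\ge0$ define

$$U_{n,j}(x):=\sup\Bigl\{\Bigl|\sum_{i=1}^n\varepsilon_iI_{x+C}(X_i)\Bigr|:\ C\in\mathcal C,\ R(C)<2\kappa\rho_j\Bigr\},$$

$$V_{n,j}(x):=\frac{U_{n,j}(x)+|N_n(Q_j(x))-n\mu(Q_j(x))|}{n\mu(Q_j(x))},\qquad V_n(x):=\min\Bigl\{1,\max_{0\le j\le J_n}V_{n,j}(x)\Bigr\}.$$

Put $V_n:=1$ on the $\mu$-null set where a denominator vanishes.

LEMMA 3.5. *Let $2^{dJ_n}=o(n)$. If $\mathcal C$ has finite VC dimension or $\mu$ has a density, then $\int V_n\,d\mu\to0$ a.s. and in the mean.*

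PROOF. For a dyadic cube $Q$ of side $2^{-j}$ let $Q^*$ be its closed $2\kappa\rho_j$-neighborhood. For fixed $j$, each point lies in at most $c_0=c_0(d,\kappa)$ of the sets $Q^*$.

Replacing $(X_i,\varepsilon_i)$ by $(X_i',\varepsilon_i')$ changes the numerator of $V_{n,j}$ on $Q$ by at most $2I_{Q^*}(X_i)+2I_{Q^*}(X_i')$. So it changes $\int V_n\,d\mu$ by at most $4c_0(J_n+1)/n$. Since $J_n=O(\log n)$, Lemma 3.1 a) and the Borel-Cantelli lemma reduce the assertion to

$$E\int V_n\,d\mu\to0.\tag{3.6}$$

*Finite VC dimension.* Let $x\in Q$, where $Q$ has side $2^{-j}$. Apply Lemma 3.1 b), conditionally on the $X_i$, to the observations in $Q^*$. With Jensen's inequality this gives $EU_{n,j}(x)\le c\sqrt{n\mu(Q^*)}$. Also $E|N_n(Q)-n\mu(Q)|\le\sqrt{n\mu(Q^*)}$.

Let $\Lambda:=[-L,L)^d$ with $L\in\mathbb N$. Summing over the cubes $Q\subset\Lambda$ of side $2^{-j}$ and using the Cauchy-Schwarz inequality, we get

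$$E\int_\Lambda V_n\,d\mu\le c\sum_{j=0}^{J_n}\sum_{Q}\sqrt{\frac{\mu(Q^*)}n}\le c\sum_{j=0}^{J_n}\sqrt{\frac{c_0(2L)^d2^{jd}}n}\to0.$$

As $V_n\le1$ and $L$ is arbitrary, (3.6) follows.

*Density $f$.* By dominated convergence it suffices to show $EV_n(x)\to0$ at each Lebesgue point $x$ of $f$ with $0<f(x)<\infty$. The functions $f_j(u):=f(x+2^{-j}u)$, $j\ge0$, converge to $f(x)$ in $L_1(S_{0,3\kappa\sqrt d})$. They are therefore uniformly integrable on this ball, and

$$\inf_j2^{jd}\mu(Q_j(x))>0,\qquad\sup_j2^{jd}\mu(S_{x,3\kappa\rho_j})<\infty.\tag{3.7}$$

Fix $k\in\mathbb N$. Let $\mathcal Q_j$ consist of the dyadic cubes of side $2^{-j-k}$ which meet $S_{x,2\kappa\rho_j}$. They lie in $S_{x,3\kappa\rho_j}$, and their number is bounded in $j$. Put

$$W_{n,j}:=\sum_{Q\in\mathcal Q_j}\Bigl(\Bigl|\sum_{i=1}^n\varepsilon_iI_Q(X_i)\Bigr|+|N_n(Q)-n\mu(Q)|\Bigr).$$

By (3.7), $EW_{n,j}\le c_{x,k}\sqrt{n2^{-jd}}$.

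For a window with $R(C)<2\kappa\rho_j$, let $A$ be the union of the cubes in $\mathcal Q_j$ which meet both $x+C$ and its complement. It lies within distance $2^{-k}\rho_j$ of the boundary of the convex set $x+C$. Hence its volume is at most $c2^{-k}2^{-jd}$, with $c=c(d,\kappa)$. By uniform integrability of the $f_j$, we have $2^{jd}\mu(A)\le\omega_k$ for all $j$ and $C$, where $\omega_k\to0$ as $k\to\infty$. Further,

$$\Bigl|\sum_{i=1}^n\varepsilon_iI_{x+C}(X_i)\Bigr|\le W_{n,j}+n\mu(A),$$

and $Q_j(x)$ is a union of cubes from $\mathcal Q_j$. With (3.7) this gives $V_{n,j}(x)\le c_x(\omega_k+2^{jd}W_{n,j}/n)$. Consequently

$$EV_n(x)\le c_x\omega_k+c_{x,k}\sum_{j=0}^{J_n}\sqrt{2^{jd}/n}.$$

Let $n\to\infty$ and then $k\to\infty$. $\square$

A superscript on $m_n$ or $M_n$ will indicate the response variable that is used.

LEMMA 3.6. *Let $\mathcal C$, $\mu$, $(a_n)$, $(b_n)$ and $p$ be as in Theorem 2.1. Let $(X_i,Z_i)$ be i.i.d. copies of $(X,Z)$, where $Z$ is bounded and $E(Z\mid X)=g(X)$ with $g$ bounded and uniformly continuous. Put*

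$$\Phi_n(x):=\sup_{K\in\mathcal K(\mathcal C)}\ \sup_{a_n\le h\le b_n}|m_n^Z(x;K_h)-g(x)|.$$

*Then $\int\Phi_n^p\,d\mu\to0$ a.s. and in the mean.*

PROOF. Choose $\kappa$ with $\mathcal C\subset\mathcal C_\kappa$. We may assume $|Z|,|g|\le1/2$, so that $\Phi_n\le1$. Put $\varepsilon_i:=Z_i-g(X_i)$. Let $J_n$ be the least $j\ge0$ with $\rho_j\le r_0a_n$. Then $2^{dJ_n}=o(n)$ by (2.1).

Fix $\tau\in(0,1/2)$. Choose $\eta\in(0,1]$ such that $|g(x)-g(y)|\le\tau$ whenever $\|x-y\|\le\eta$. Choose $\Lambda=[-L,L)^d$, $L\in\mathbb N$, with $\mu(\Lambda)\ge1-\tau$. Put $\beta:=\tau(2L)^{-d}$ and

$$\Lambda':=\{x\in\Lambda:\ \mu(Q_j(x))\ge\beta2^{-jd}\text{ for all }j\ge0\}.$$

The set $\Lambda\setminus\Lambda'$ is the disjoint union of the maximal cubes which violate this inequality. Its measure is thus at most $\beta(2L)^d=\tau$, and $\mu(\Lambda')\ge1-2\tau$.

Let $n$ be so large that $r_0b_n<\rho_0$, and let $x\in\Lambda'$ satisfy $V_n(x)\le\tau$. Then for $0\le j\le J_n$,

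$$N_n(Q_j(x))\ge\tfrac12\beta n2^{-jd},\qquad U_{n,j}(x)\le2\tau N_n(Q_j(x)).\tag{3.8}$$

Take $K\in\mathcal K(\mathcal C)$ and $h\in[a_n,b_n]$, and put $D:=\sum_{i\le n}K_h(X_i-x)$. The least $l\ge0$ with $\rho_l\le r_0h$ satisfies $l\le J_n$ and $\rho_l>r_0h/2$. Hence

$$D\ge\alpha N_n(Q_l(x))\ge c'nh^d,\qquad D\ge\alpha N_n(Q_{J_n}(x)),\tag{3.9}$$

where $c'>0$ depends only on $\alpha,\beta,r_0,d$. In particular $D\ge1\ge\delta$ for large $n$.

With $C_t:=h\{K\ge t\}\in\mathcal C$ we have

$$K_h=\int_0^{\sup K}I_{C_t}\,dt.\tag{3.10}$$

Thus $D=\int_0^{\sup K}N_n(x+C_t)\,dt$, and

$$D\,\bigl(m_n^Z(x;K_h)-g(x)\bigr)=\int_0^{\sup K}\sum_{i=1}^n(Z_i-g(x))I_{x+C_t}(X_i)\,dt.\tag{3.11}$$

The levels $t\le G(\eta/h)$ contribute at most $nG(\eta/h)$ in absolute value. For the other levels, $C_t\subset S_{0,\eta}$. Let $j$ be the least index in $\{0,\dots,J_n\}$ with $\rho_j\le r(C_t)$, and put $j:=J_n$ if there is none. In both cases $r(C_t)<2\rho_j$, so $R(C_t)<2\kappa\rho_j$.

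In the first case $Q_j(x)\subset x+C_t$. In the second, $N_n(Q_j(x))\le D/\alpha$ by (3.9). By (3.8), the absolute value of the integrand in (3.11) is therefore at most

$$\tau N_n(x+C_t)+U_{n,j}(x)\le3\tau N_n(x+C_t)+2\tau D/\alpha.$$

Integration gives

$$|m_n^Z(x;K_h)-g(x)|\le(3+2/\alpha)\tau+\frac{G(\eta/h)}{c'h^d}.$$

The last term tends to zero uniformly in $h\le b_n$. So, for all $n$ beyond a nonrandom index and all $x\in\mathbb R^d$,

$$\Phi_n(x)^p\le\Phi_n(x)\le(4+2/\alpha)\tau+I_{\mathbb R^d\setminus\Lambda'}(x)+V_n(x)/\tau.$$

By Lemma 3.5 the integral of the right side has upper limit at most $(6+2/\alpha)\tau$, a.s. and in the mean. The infimum of $1$ and of those bounds, for $\tau=1/3,1/4,\dots$, which are valid at index $n$ is the required measurable majorant. $\square$

The remaining lemmas concern necessity.

LEMMA 3.7. *Let $d\ge2$ and let $\mathcal C$ be a shape class of unbounded eccentricity. For every $l\in\mathbb N$ there are $C_1,\dots,C_l\in\mathcal C$ and nonzero vectors $u_1,\dots,u_l$ such that*

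$$u_j\in\operatorname{int}C_j,\qquad u_j-u_i\notin C_j\quad(i\ne j).$$

PROOF. Choose $D_k\in\mathcal C$ with $R(D_k)=1$ and $r(D_k)\to0$. By Blaschke's selection theorem we may assume that $D_k$ converges in the Hausdorff metric to a compact convex set $D\subset S_{0,1}$. Each interior point of $D$ has a neighborhood which lies in $D_k$ for large $k$, and each point outside $D$ lies outside $D_k$ for large $k$. In particular $0\in D\setminus\operatorname{int}D$.

Suppose first that $\operatorname{int}D=\emptyset$. Then $D\subset v^\perp$ for a unit vector $v$, and

$$0<\lambda_k:=\max_{y\in D_k}|\langle v,y\rangle|\to0.$$

Assume that $u_i$ and $C_i$ have been chosen for $i<j$, with $\langle v,u_i\rangle\ne0$. Put $C_j:=\lambda_k^{-1/2}D_k$, with $k$ so large that

$$2\lambda_k^{1/2}<|\langle v,u_i\rangle|,\qquad R(C_j)>\|u_i\|+R(C_i)\qquad(i<j).$$

Choose $u_j\in\operatorname{int}C_j$ with $\langle v,u_j\rangle\ne0$ and $\|u_j\|>\|u_i\|+R(C_i)$ for all $i<j$. Then $u_i-u_j\notin C_i$. Also $|\langle v,u_j-u_i\rangle|>\lambda_k^{1/2}$, so $u_j-u_i\notin C_j$.

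Suppose next that $\operatorname{int}D\ne\emptyset$. Then $\Gamma:=\bigcup_{t>0}t\operatorname{int}D$ is an open convex cone and a nonempty proper subset of $\mathbb R^d\setminus\{0\}$. The latter set is connected because $d\ge2$, so $\Gamma$ has a boundary point $y\ne0$. A supporting hyperplane at $y$ gives a vector $v$ with $\langle v,y\rangle=0$ and $\langle v,\cdot\rangle>0$ on $\Gamma$.

Fix $w\in\Gamma$. Successively choose $t_j>0$ and then $h_j>0$ such that

$$u_j:=t_jy+w/j\in h_j\operatorname{int}D,\qquad\|u_j\|>\|u_i\|+h_i\quad(i<j).$$

This is possible since $ty+w/j\in\Gamma$ for all $t>0$. For $i<j$ we get $u_i-u_j\notin h_iD$. Also $\langle v,u_j-u_i\rangle<0$, so $u_j-u_i\notin h_jD$. The windows $C_j:=h_jD_k$ have the required properties for large $k$. $\square$

LEMMA 3.8. *In the setting of Theorem 2.2, let $\mathcal C$ have unbounded eccentricity. There is $(X,Y)$ such that $X$ has a density, all moments of $Y$ are finite, and $\Delta_n(\mathcal C)$ does not tend to zero in probability.*

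PROOF. For $k\ge1$ put $l_k:=2^{k^2}$ and $w_k:=2^{-k}/(l_k+1)$. Draw a label which equals $(k,j)$ with probability $w_k$, for $k\ge1$ and $0\le j\le l_k$. Put $Y:=4^k$ on the label $(k,0)$, and $Y:=0$ on the labels with $j\ge1$. All moments of $Y$ are finite.

For fixed $k$ apply Lemma 3.7 with $l=l_k$. Take balls $B_0,B_1,\dots,B_{l_k}$ centered at $0,-u_1,\dots,-u_{l_k}$. If their common radius is small enough, they are disjoint and have the following property: for $j\ge1$ and $x\in B_j$, the set $x+C_j$ contains $B_0\cup B_j$ and meets none of the other balls.

Choose $n_1<n_2<\cdots$ such that

$$b_{n_k}\le1,\qquad b_{n_k}/a_{n_k}\ge\max_jR(C_j)/\min_jr(C_j)$$

for the $k$-th configuration. Take $n_k$ so large that, with probability at least $1/2$, each of the labels $(k,0),\dots,(k,l_k)$ occurs between $n_kw_k/2$ and $3n_kw_k/2$ times in $n_k$ trials.

Dilate the $k$-th configuration so that all its windows lie between $S_{0,a_{n_k}}$ and $S_{0,b_{n_k}}$. Then translate its balls by $(10k,0,\dots,0)$. The balls and the sets $x+C_j$, $x\in B_j$, lie within distance $3$ of this point, so different configurations do not interact. Given the label, let $X$ be uniform on the corresponding ball.

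On the above event of probability at least $1/2$, each $x\in B_j$ with $j\ge1$ satisfies $m(x)=0$ and $m_{n_k}(x;I_{C_j})\ge4^{k-1}$. Hence on this event

$$\Delta_{n_k}(\mathcal C)\ge l_kw_k4^{k-1}\ge2^{k-3}.\qquad\square$$

LEMMA 3.9. *In the setting of Theorem 2.2, let $\mathcal C\subset\mathcal C_\kappa$ have infinite VC dimension. There is $(X,Y)$ with $|Y|=1$ such that $\Delta_n(\mathcal C)$ does not tend to zero in probability.*

PROOF. For every $l$ there is a set $F\subset S_{0,1}\setminus\{0\}$ of $l$ points with the following property. For each $A\subset F$ some $C_A\in\mathcal C$ satisfies

$$C_A\cap F=A\subset\operatorname{int}C_A,\qquad S_{0,1/\kappa}\subset C_A\subset S_{0,\kappa}.\tag{3.12}$$

To see this, take a shattered set of $l+2$ points. It cannot contain $0$. Scale it so that its largest norm, attained at $y$ say, is $1$. Remove $y$ and one further point $y'$ to obtain $F$. Choose $C_A$ to cut out $A\cup\{y\}$, and dilate it slightly so that these points are interior. Then $R(C_A)\ge1$ because $y\in C_A$, and $r(C_A)<1$ because $y'\notin C_A$. The eccentricity bound now gives (3.12).

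We take

$$X:=\sum_{k\ge1}s_k\zeta_k,$$

where $Y,\zeta_1,\zeta_2,\dots$ are independent and $Y$ is a symmetric sign. Thus $m=0$. The digit $\zeta_k$ is $0$ with probability $1/2$ and is otherwise uniform on a set $F_k$ as above.

The parameters $n_k,s_k,F_k,\lambda_k$ are chosen recursively. Given those with smaller index, choose $n_k>n_{k-1}$ and put $s_k:=\kappa a_{n_k}$, subject to two requirements. (Conditions involving the index $k-1$ are omitted for $k=1$.)

(i) $b_{n_k}\ge\kappa^2a_{n_k}$ and $s_k\le\lambda_{k-1}s_{k-1}/(4\kappa)$.

(ii) With probability at least $3/4$, the following holds for each of the finitely many strings of first $k-1$ digits. Among the first $n_k$ observations with this string, those for which the $k$-th digit is $0$ or $Y_i=1$ have average response at least $1/4$.

The probability in (ii) does not depend on $F_k$ or on later choices. It tends to $1$ as $n_k\to\infty$, because $E(Y\mid\zeta_k=0\text{ or }Y=1)=1/3$. So both requirements can be met.

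Next take $F_k$ with $2n_k^2$ points. Choose $\lambda_k\in(0,1)$ such that the points of $F_k\cup\{0\}$ have distance greater than $2\lambda_k$ from each other and from the boundaries of all $C_A$, $A\subset F_k$.

By (i), two tails $\sum_{i>k}s_i\zeta_i$ differ by at most $4s_{k+1}\le\lambda_ks_k$. Let $x,x'$ be possible values of $X$. If their digits first differ at an index $i<k$, then $\|x-x'\|>\lambda_is_i>\kappa s_k$. In particular the digits are determined by the point. If $x$ has $k$-th digit $0$, it follows that $x'\in x+s_kC_A$ exactly when $x'$ has the same first $k-1$ digits as $x$ and its $k$-th digit lies in $A\cup\{0\}$. By (i) and (3.12), each $s_kC_A$ lies between $S_{0,a_{n_k}}$ and $S_{0,b_{n_k}}$.

With probability at least $3/4$, the nonzero $k$-th digits of $X_1,\dots,X_{n_k}$ are distinct. In that case let $A$ consist of those which belong to observations with $Y_i=1$. If the event in (ii) also occurs, then $m_{n_k}(x;I_{s_kC_A})\ge1/4$ for every $x$ with $k$-th digit $0$. These points have $\mu$-measure $1/2$. Therefore

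$$P\bigl(\Delta_{n_k}(\mathcal C)\ge4^{-p}/2\bigr)\ge1/2\qquad\text{for all }k.\qquad\square$$

PROOF OF THEOREM 2.3. Multiply (3.4) by $pt^{p-1}$ and integrate over $t>0$. Since $p>1$, this gives

$$\int(M_n^*)^p\,d\mu\le\frac cn\Bigl(\sum_{i=1}^{2n}|Y_i|^p+\Xi_{n,0}+\Xi_{n,1}\Bigr),\qquad\Xi_{n,\sigma}:=\xi_{n,\sigma}(Y^*_{n,\sigma})^p.\tag{3.13}$$

Now (2.2) follows from (3.3).

For (2.3) we may assume $E|Y|^p<\infty$. Let $\xi^*$ be standard exponential and independent of $Y$. By (3.3) and a union bound over $\mathcal I_\sigma$,

$$P(\Xi_{n,\sigma}>u)\le nP(\xi^*|Y|^p>u),\qquad u>0.$$

Hence $E\Xi_{n,\sigma}\le nE|Y|^p$, which proves the first part of (2.3). Moreover, for every $\varepsilon>0$,

$$\sum_{k\ge1}P(\Xi_{2^k,\sigma}>\varepsilon2^k)\le\sum_{k\ge1}2^kP(\xi^*|Y|^p>\varepsilon2^k)\le\frac2\varepsilon E|Y|^p<\infty.$$

Thus $2^{-k}\Xi_{2^k,\sigma}\to0$ a.s. Since $M_l\le M^*_{2^k}$ for $2^k\le l\le2^{k+1}$, the second part of (2.3) follows from (3.13) and the strong law of large numbers. $\square$

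PROOF OF THEOREM 2.1. Choose $\kappa$ with $\mathcal C\subset\mathcal C_\kappa$. By (3.10), for any response variable,

$$|m_n(x;K_h)|\le M_n(x),\qquad K\in\mathcal K(\mathcal C),\ h>0.\tag{3.14}$$

Let $\varepsilon>0$. Put $Y^{[L]}:=YI_{[|Y|\le L]}$, and let $m^{[L]}$ be a bounded version of its regression function. For a continuous $g$ with compact support put

$$Z:=Y^{[L]}-m^{[L]}(X)+g(X),\qquad\tilde Y:=Y-Z.$$

Choose first $L$ large and then $g$ close to $m^{[L]}$ in $L_p(\mu)$, so that $E|\tilde Y|^p\le\varepsilon$. The variable $Z$ is bounded and has regression function $g$. Jensen's inequality gives $\int|m-g|^p\,d\mu\le\varepsilon$.

The estimate (1.2) is linear in the responses. So (3.14) yields

$$\sup_{K\in\mathcal K(\mathcal C)}\ \sup_{a_n\le h\le b_n}|m_n(x;K_h)-m(x)|^p\le3^{p-1}\bigl(\Phi_n(x)^p+M_n^{\tilde Y}(x)^p+|g(x)-m(x)|^p\bigr).$$

Replace $\Phi_n^p$ by its measurable majorant from Lemma 3.6. By that lemma and (2.3), the integral of the right side has upper limit at most $3^{p-1}(c+1)\varepsilon$, a.s. and in the mean. The infimum of these majorants over $\varepsilon=1,1/2,1/3,\dots$ gives the assertion. $\square$

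PROOF OF THEOREM 2.2. Let $\mathcal C\subset\mathcal C_\kappa$, and let $C\in\mathcal C$ lie between $S_{0,a_n}$ and $S_{0,b_n}$. Then $I_C=K_h$ with $h:=r(C)\in[a_n,b_n]$ and $K:=I_{C/h}$. This kernel belongs to $\mathcal K(\mathcal C)$ for $\alpha=r_0=1$ and $G=I_{[0,\kappa]}$. So Theorem 2.1 gives sufficiency in a) and b).

Lemma 3.8 shows that bounded eccentricity is necessary in both parts, even for convergence in probability. Lemma 3.9 then shows the same for finite VC dimension in a). $\square$
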